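# Recursive Forecasts with Unrestricted Memory: Sharp Minimax Bounds for Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownlees and Llorens-Terrazas (2021) bound the excess risk of empirical risk minimization over recursive forecasts by a multiple of $\sqrt{\log T/T}$. The multiple depends on a cap on the memory of the recursions. We determine the best possible bound when the cap is removed. The benchmark is the best ARMA(1,1) or GARCH(1,1) prediction formula under square loss, and the data are geometrically mixing but follow no particular model. Among linear filters fitted to $T$ observations, the minimax excess risk is $(2+o(1))\log\log\log T/T$ times the variance of the series. The leading constant does not depend on the moment or mixing bounds. A convex program attains it, and no nonlinear or continually re-estimated forecast improves on its order. The lower bound uses parameter-driven processes whose hidden state regenerates with probability one half in every period. It extends to volatility forecasting under the QLIKE loss.

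## 1 Introduction

A recursive forecast updates the previous forecast with the latest observation. The weight $\beta$ on the previous forecast determines its memory, $1/(1-\beta)$. Brownlees and Llorens-Terrazas (2021), henceforth BL, study how to choose among such forecasts when no model for the data is assumed. They show that empirical risk minimization (ERM) comes within $O(\sqrt{\log T/T})$ of the best rule in a class with bounded memory, and they identify fast forgetting as the essential property of the class.

This paper asks how small the remainder can be made and what it costs to drop the bound on the memory. We consider the square loss and the single-regime class, which is the class used in all of BL's applications.

Our main result answers both questions. Suppose the memory is at most $L$, where $L$ diverges with $T$ or is infinite. Then the minimax excess risk of fitted linear filters, in units of the variance of the series, is
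$$
(2+o(1))\,\frac{\log\log(L\wedge\log T)}{T}.
$$
Unrestricted memory therefore costs a triple logarithm over the parametric rate. Each logarithm has its own source. Under geometric mixing, about $\log T$ lags can carry detectable correlation. On $J$ lags there are about $\log J$ nearly orthogonal exponential filters. Competing with the best of $N$ orthogonal directions costs $2\log N/T$.

We give three applications. The lower bound already holds for a hidden signal observed in Gaussian noise. It holds for GARCH forecasts of stochastic volatility under every loss listed by BL. Finally, ERM does not attain the bound, since it can pay $2\log\log T/T$ on white noise.

The proof has five steps. We construct parameter-driven processes with prescribed small autocovariances (Proposition 1) and control their likelihood ratios (Proposition 2). For the upper bound we replace conditional by stationary risks (Proposition 3), prove a deterministic inequality for a penalized combination of filters (Proposition 4), and bound its noise terms (Proposition 5).

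Two ideas make the constant exact. Proposition 1 places correlation at lags of order $\log T$ without slowing the regeneration of the hidden state, and it gives the likelihood in closed form. Propositions 4 and 5 show that the penalty needs to be calibrated only for nearly uncorrelated series. This is why the mixing constants disappear from the leading term.

Our work relates to four strands of the literature.

First, there are nonparametric bounds for forecasting. BL and McDonald, Shalizi and Schervish (2017) obtain slow rates. Alquier and Wintenberger (2012) obtain a remainder of order $\log T/T$ for bounded, uniformly mixing series and linear families with finitely many lags. Anava et al. (2013) obtain average online regret of order $\mathrm{polylog}(T)/T$ against ARMA predictors. Stamouli, Ziemann and Pappas (2024) reach $1/T$ for correctly specified and identifiable ARMA models. We know of no earlier matching bounds for a misspecified recursive class with unrestricted memory.

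Second, $\beta$ is not identified under white noise. The consequences for testing are studied by Hannan (1982), Veres (1987), Andrews and Ploberger (1996) and Dacunha-Castelle and Gassiat (1999). The Gaussian process indexed by exponential filters comes from this literature. Our result on ERM is the predictive counterpart of the known divergence of its supremum.

Third, the minimax prediction risk for two-state Markov chains has order $\log\log T/T$ (Falahatgar et al., 2016). Han, Jana and Wu (2021) show that it falls to $1/T$ when the spectral gap is bounded away from zero. The triple logarithm found here persists under fast mixing.

Fourth, our estimator combines the Lasso penalty (Tibshirani, 1996), the $Q$-aggregation penalty (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014) and banded autocovariances (Wu and Pourahmadi, 2009). The price $2\log N$, and its proof by hiding one signal among $N$ positions, are familiar from Gaussian sequence models (Donoho and Johnstone, 1994; Ingster, 1997). Treating nearby and distant filters separately follows Candès and Fernandez-Granda (2013).

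Section 2 sets up the problem and Section 3 states the theorem. Section 4 gives the applications, Section 5 lays out the proof, and Section 6 concludes. The appendices contain all proofs.

## 2 Basic Definitions and Assumptions

For sequences, $|\cdot|_1$, $|\cdot|$ and $|\cdot|_\infty$ denote the absolute sum, Euclidean and supremum norms. The sequence $h^{[n]}$ keeps the first $n$ coordinates of $h$ and sets the others to zero.

**Data generating process.** The series $\{Y_t,t\in\mathbb Z\}$ is strictly stationary, with mean $\mu$, autocovariances $c_j$, variance $\sigma^2=c_0$ and $\beta$-mixing coefficients $\beta_{\rm mix}(l)$. We write $X_t=Y_t-\mu$.

**Assumption 1.** *For a constant $B$,*
$$
\|Y_t\|_{L_{12}}\le B,\qquad \beta_{\rm mix}(l)\le Be^{-l/B}\ \ (l\ge1),\qquad \inf_x\sum_{j\in\mathbb Z}c_je^{ijx}\ge 1/B .
$$

Let $\mathcal P_B$ be the set of laws that satisfy Assumption 1. BL consider parameter-driven processes
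$$
Y_t=g_{y1}(H_t)+g_{y2}(H_t)\epsilon_{Yt},\qquad H_t=g_{h1}(H_{t-1})+g_{h2}(H_{t-1})\epsilon_{Ht}.\tag{1}
$$
Every stationary process satisfying their Assumption A.1 lies in some $\mathcal P_B$. The moment and mixing bounds follow from their Proposition 1 and its proof, and the observation noise gives the spectral bound.

Let $\mathcal P_B^{\rm pd}$ be the set of laws in $\mathcal P_B$ that satisfy their A.1. That assumption holds when all of the following do:

- $g_{h1}=0$, and $g_{h2},g_{y2}$ are Borel functions with finitely many values, all positive.
- $g_{y1}$ is Borel, bounded, nonnegative, and zero near the origin.
- The two i.i.d. innovation sequences are independent. They are either both Gaussian, or $\epsilon_{Yt}$ is $\chi^2_1$ and $\epsilon_{Ht}$ is exponential.

**Algorithms.** A rule $\theta=(\alpha_0,\alpha_1,\beta)$ produces the forecasts
$$
f_{\theta t}=\alpha_0+\alpha_1Y_{t-1}+\beta f_{\theta\,t-1},\qquad t\ge2,
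$$
with $f_{\theta1}=\alpha_0+\alpha_1y+\beta f$ for fixed initial values $y,f$. For $L\in[2,\infty]$ let
$$
\Theta_L=\{\theta\in\mathbb R^2\times[0,1):1/(1-\beta)\le L\},
$$
$$
\Theta_L^+=\{\theta\in\Theta_L:\alpha_0>0,\ \alpha_1>0,\ \alpha_1+\beta<1\}.
$$
The upper bound competes with $\Theta_L$. The lower bound uses only $\Theta_L^+$, which imposes the usual GARCH constraints.

**Exponential filters.** Put $\beta=\tanh s$ and $k_s=(\operatorname{sech}s\,\tanh^{j-1}s)_{j\ge1}$ for $s\ge0$. Summing geometric series gives
$$
k_s'k_t=\operatorname{sech}(s-t),\qquad |k_s|_\infty=\operatorname{sech}s,\qquad |k_s|_1=e^s,\qquad e^s\le\frac1{1-\beta}\le e^{2s}.\tag{2}
$$
By the first identity, $|k_s|=|\dot k_s|=1$ and $|\ddot k_s|^2=5$, where dots denote derivatives in $s$.

Let $c=(c_j)_{j\ge1}$, $g=|c|_1$ and $\Gamma=(c_{i-j})_{i,j\ge1}$. The stationary forecast $\mu+\sum_jh_jX_{t-j}$ has risk
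$$
\bar R(h)=\sigma^2-2c'h+h'\Gamma h .
$$
The best multiple of $k_s$ improves on the constant forecast by $G(s)=(c'k_s)^2/(k_s'\Gamma k_s)$. We write $G^*$ for the supremum of $G(s)$ over memories at most $L$.

## 3 Minimax Excess Risk

As in BL, the sample $Y_1,\dots,Y_T$ is followed by $M=\lceil\gamma T\rceil$ out-of-sample periods, with $\gamma>0$ fixed. Write $\mathbb E_T$ for expectation given the sample. A *forecast* is any sequence $\hat f_t=\hat f_t(Y_1,\dots,Y_{t-1})$, and its conditional risk is
$$
R(\hat f)=\frac1M\sum_{t=T+1}^{T+M}\mathbb E_T(Y_t-\hat f_t)^2 .
$$
We put $R(\theta)=R(f_\theta)$. The normalized excess risk relative to a class $\Theta$ is
$$
\mathcal E_P(\hat f)=\sigma^{-2}\,\mathbb E\Big[R(\hat f)-\inf_{\theta\in\Theta}R(\theta)\Big].
$$
A *fitted filter* is a forecast of the form $\hat f_t=\hat b_t+\sum_{j=1}^{t-T-1}\hat h_{tj}Y_{t-j}$ whose coefficients are arbitrary functions of the sample. Examples are the ERM, the forecasts of an estimated ARMA model of any order, and combinations of these with weights chosen in sample.

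We now define the estimator. Set
$$
\ell=\log\log(L\wedge\log T),\qquad \nu=\ell^{-1/3},\qquad m=\lceil\log^2T\rceil .
$$
Let $\hat c_j=T^{-1}\sum_{t=j+1}^T(Y_t-\bar Y)(Y_{t-j}-\bar Y)$ for $0\le j\le m$, and let $\hat c_j=0$ for $j>m$. Define $\hat c$, $\hat\Gamma$ and $\hat R$ by substituting these values in $c$, $\Gamma$ and $\bar R$.

If $\hat\Gamma$ is not uniformly positive definite, set $\hat h=0$. Otherwise write $\langle h,\tilde h\rangle=h'\hat\Gamma\tilde h$, with norm $\|\cdot\|$, and let $u_s=k_s/\|k_s\|$. Let $\mathcal S$ be the set of $s\in\{0,1/T,2/T,\dots\}$ with memory at most $L\wedge T$. For weights $w$ put $h_w=\sum_{s\in\mathcal S}w_su_s$. With $\tau=\sqrt{2\hat c_0\ell/T}$, let $\hat w$ minimize
$$
\Phi(w)=\hat R(h_w)+2\tau|w|_1+\nu\big(|w|_1^2-\|h_w\|^2\big)\quad\text{subject to}\quad|h_w|_1\le1/\nu,\tag{3}
$$
and set $\hat h=h_{\hat w}$. The program is strictly convex when $\nu<1$. The forecast is
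$$
\hat f_t=\bar Y+\sum_{j=1}^{t-T-1}\hat h_j(Y_{t-j}-\bar Y),\qquad t>T.\tag{4}
$$
It combines recursions from the class, restarted at $\bar Y$, and it does not depend on $B$.

**Theorem 1.** *Let $B\ge12$ and $\Theta_L^+\subseteq\Theta\subseteq\Theta_L$.*

*(i) There are constants $C$ and $\ell_0$, depending only on $B$ and $\gamma$, such that for $\ell\ge\ell_0$ the forecast (4) satisfies*
$$
\sup_{P\in\mathcal P_B}\mathcal E_P(\hat f)\le\frac{2\ell+C\ell^{2/3}}T .
$$

*(ii) As $L\wedge T\to\infty$,*
$$
\inf_{\text{fitted filters}}\ \sup_{P\in\mathcal P_B^{\rm pd}}\mathcal E_P(\hat f)\ge(2-o(1))\frac\ell T .
$$

*(iii) As $L\wedge T\to\infty$,*
$$
\inf_{\text{all forecasts}}\ \sup_{P\in\mathcal P_B^{\rm pd}}\mathcal E_P(\hat f)\ge(2-o(1))\frac\ell{T+M}.
$$

Taking $L=\infty$ gives the rate in the abstract. Taking $L$ to be a large constant, part (i) gives $O(1/T)$ for each fixed single-regime class admitted by BL. The cost of memory stops growing at $L=\log T$.

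The proof of (i) bounds the expected positive part of the excess risk. By Markov's inequality, the excess risk of (4) is therefore $O(\ell\log T/T)$ at BL's confidence level $1-1/\log T$.

### 3.1 Additional Discussion

BL fix a lower bound $\underline\alpha_1>0$ and an upper bound $\overline\beta_1<1$, and their constant may depend on both. Our lower bounds concern guarantees that are uniform in these choices and over $\mathcal P_B^{\rm pd}$. The least favorable processes depend on $T$, and the rules that exploit them have $\alpha_1\to0$ and $\beta\to1$.

Part (iii) also applies to BL's threshold classes with any number of regimes, since these contain the rules whose coefficients agree across regimes. We prove the upper bound only for one regime and the square loss. For forecasts that may be re-estimated out of sample, the theorem determines the order but leaves a factor $1+\gamma$ in the constant.

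## 4 Applications

**Forecasting a signal plus noise.** Let $S_t\in\{-1,1\}$ be a function of the hidden state, let $z_t$ be i.i.d. standard Gaussian, and let $0<\delta\le1/4$. The proof shows that both lower bounds hold for processes of the form
$$
Y_t=\delta(1+S_t)+z_t .\tag{5}
$$
Heavy tails thus play no part in the triple logarithm.

**Forecasting volatility with GARCH.** Both lower bounds also hold for squared returns with two volatility levels,
$$
Y_t=(1+\delta S_t)z_t^2 .\tag{6}
$$
Here we can also treat Bregman losses $D_\psi(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)$.

**Corollary 1.** *Let $\psi$ be convex and differentiable on $(0,\infty)$, with $\psi''(1)>0$, $\psi'''$ bounded on $[1/2,\infty)$, and $\mathbb E|\psi(Y_t)|<\infty$ under (6). Define $R$ with the loss $D_\psi$, and let $y,f\ge0$. As $L\wedge T\to\infty$,*
$$
\inf_{\hat f>0}\ \sup_P\ \mathbb E\Big[R(\hat f)-\inf_{\theta\in\Theta_L^+}R(\theta)\Big]\ge(2-o(1))\,\psi''(1)\frac{\ell}{T+M},
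$$
*where the supremum is over processes in $\mathcal P_{12}^{\rm pd}$ of the form (6).*

All five losses in Table 1 of BL qualify. For QLIKE, $\psi''(1)=1$.

**Empirical risk minimization on white noise.** The ERM $\hat\theta$ minimizes $R_T(\theta)=T^{-1}\sum_{t\le T}(Y_t-f_{\theta t})^2$. Unlike (3), this criterion responds to sample correlations at lags far beyond $\log T$.

**Corollary 2.** *Let $Y_t$ be i.i.d. standard Gaussian and $y=f=0$. Suppose $L\to\infty$ and $L\le T^{1/200}$. For every $\eta>0$, with probability tending to one, the ERM over $\Theta_L$ satisfies*
$$
R(\hat\theta)-\inf_{\theta\in\Theta_L}R(\theta)\ge(2-\eta)\frac{\log\log L}T .
$$

For $L=T^{1/200}$, ERM pays a double logarithm on a series for which the class is correctly specified. The forecast (4) pays a triple logarithm on all of $\mathcal P_B$.

## 5 Proof of Theorem 1

The constant $C$ may change from line to line. In the upper bound it depends only on $B$ and $\gamma$. In the lower bounds it may also depend on the initial values and on $\delta$, which stays fixed until the last step.

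### 5.1 Hidden Chains with Linked Signs

Fix either (5) or (6). Let $q_\pm$ be the density of $Y_t$ given $S_t=\pm1$, and define
$$
q=\frac{q_++q_-}2,\qquad\varphi=\frac{q_+-q_-}{q_++q_-},\qquad v=\int\varphi^2q,\qquad\varphi_t=\varphi(Y_t).
$$
Then $q_\pm=(1\pm\varphi)q$, $|\varphi|\le1$, $\int\varphi q=0$ and $\int y\varphi(y)q(y)\,dy=\delta$. All processes in this subsection have marginal density $q$, so they share the same $\mu>0$ and $\sigma^2\ge1$.

We have $\varphi=\tanh(\frac12\log(q_+/q_-))$. The logarithm equals $2\delta(y-\delta)$ in (5), where $\sigma^2=1+\delta^2$. It equals $\delta y/(1-\delta^2)-\operatorname{artanh}\delta$ in (6), where $\sigma^2=2+3\delta^2$. Since $|\tanh x|\le|x|$, in both cases
$$
\liminf_{\delta\to0}\ \frac{\delta^2}{v\sigma^2}\ge1.\tag{7}
$$
Let $P_0$ be the i.i.d. law with density $q$.

We first show that (1) can reproduce any finite Markov chain with positive transition probabilities.

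**Lemma 1.** *Let $\Pi$ be a $d\times d$ transition matrix with positive entries, and let $\epsilon$ have a density. There are a number $A>1$ and a Borel map $\iota:\mathbb R\to\{1,\dots,d\}$, equal to $1$ on $(-1,1)$, such that $\mathbb P(\iota(A^i\epsilon)=j)=\Pi_{ij}$ for all $i,j$.*

We apply the lemma to a chain that occasionally stores a sign and releases it several periods later.

**Proposition 1.** *Let $0\le\lambda_j<2^{-j-1}/(J+1)$ for $1\le j\le J$, and $\lambda_j=0$ for $j>J$. There is a law $P_\lambda\in\mathcal P_{12}^{\rm pd}$, of the chosen form (5) or (6), under which $(Y_1,\dots,Y_n)$ has likelihood ratio*
$$
\Lambda_n=\sum_{\mathcal I}\ \prod_{[t,t+j]\in\mathcal I}\lambda_j\varphi_t\varphi_{t+j}\tag{8}
$$
*with respect to $P_0$. The sum is over all families of pairwise disjoint intervals $[t,t+j]\subseteq[1,n]$ with $j\ge1$, including the empty family. The process is $J$-dependent, and $c_j=\delta^2\lambda_j$ for $j\ge1$.*

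For $n\in\{T,T+M\}$ define
$$
J=\lfloor\tfrac14\log T\rfloor,\qquad N=\Big\lfloor\frac{e^\ell}{4\ell}\Big\rfloor,\qquad\vartheta^2=\frac{2(1-\delta)\log N}{nv^2},\qquad\lambda^{(i)}=\vartheta\,k_{i\ell}^{[J]}\quad(1\le i\le N).
$$
Then $\log N\sim\ell$. By (2), for large $T$,
$$
|\lambda^{(i)}|_1\le\vartheta e^{N\ell}\le T^{-2/5},\qquad 0\le\lambda^{(i)\prime}\lambda^{(i')}\le\vartheta^2\operatorname{sech}((i-i')\ell).\tag{9}
$$
Since $2^{-J-1}/(J+1)\ge T^{-1/5}$ for large $T$, Proposition 1 applies. Write $P_i$, $\mathbb E_i$ and $\Lambda^{(i)}$ for the resulting law, its expectation, and its likelihood ratio on $n$ observations.

**Proposition 2.** *The following hold for all sufficiently large $\ell$.*

*(i) Under $P_i$, the density of $Y_t$ given $Y_1,\dots,Y_{t-1}$ is $(1+x_t\varphi)q$, where $|x_t|\le2T^{-2/5}$.*

*(ii) $\mathbb E_i\big(\log\Lambda^{(i)}-(1-\delta)\log N\big)_+\le C\sqrt\ell$.*

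*(iii) $\mathbb E_i\Lambda^{(i')}\le2$ for $i'\ne i$.*

The true likelihood ratio is thus too small to single out $i$ among $N$ candidates. A forecaster cannot exploit the correlation, although a rule with $\beta=\tanh(i\ell)$ can.

### 5.2 Establishing the Upper Bound

Let $P\in\mathcal P_B$. The covariance inequality in Appendix B gives $|c_j|\le Ce^{-|j|/C}$. Together with the spectral bound, this yields
$$
|h|^2/B\le h'\Gamma h\le C|h|^2,\qquad\bar R(h)\ge(1+|h|^2)/B.\tag{10}
$$
A series on which no exponential filter gains much must be nearly uncorrelated.

**Lemma 2.** *There is $\omega>0$, depending only on $B$, such that $g\le C(G^*)^\omega$.*

The next result removes the conditioning on the sample, uniformly in the memory.

**Proposition 3.** *There is a random variable $U\ge0$ with $\mathbb EU\le C$ such that, for $\nu<1$,*
$$
\inf_{\theta\in\Theta_L}R(\theta)\ge\sigma^2-G^*-\frac UT,\qquad R(\hat f)\le\bar R(\hat h)+\frac U{\nu^2T}.
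$$

All the remaining randomness is in $\varepsilon=(\hat c_j-c_j)_{j\ge0}$.

**Lemma 3.** *Let the band satisfy $\log^2T\le m\le T^{1/100}$. The event $\Omega=\{2|\varepsilon|_1\le T^{-1/8}\}$ has probability at least $1-C/T$. On an extended probability space there is a centered Gaussian sequence $Z$, with $Z_j=0$ for $j>m$, such that*
$$
\mathbb E|\sqrt T\varepsilon-Z|^2\le C,\qquad\operatorname{Var}(x'Z)\le(\sigma^2+2g)^2|x|^2+C|x|_\infty^2\quad\text{for all }x.
$$
*For standard Gaussian white noise, $Z_1,\dots,Z_m$ are i.i.d. with variance $1-o(1)$.*

Since $\ell\le\log\log\log T$, a large $\ell_0$ forces $T$ to be large. We may therefore assume that $\nu\le1/8$ and that, on $\Omega$,
$$
\big|h'\Gamma h-\|h\|^2\big|\le\nu\|h\|^2\quad\text{for all }h,\qquad\sqrt{\hat c_0}\ge\sigma-\nu.\tag{11}
$$

Let $s^*$ maximize $G$ on $\mathcal S$, and put $h^*=k_{s^*}(c'k_{s^*})/(k_{s^*}'\Gamma k_{s^*})$. By (2) and (10), $G$ is $C$-Lipschitz and $G(s)\le C(1-\tanh s)$. It follows that
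$$
\sigma^2-\bar R(h^*)=h^{*\prime}\Gamma h^*=G(s^*)\ge G^*-C/T,\qquad|h^*|_1\le2Bg\le1/\nu.\tag{12}
$$
On $\Omega$ write $h^*=au_*$, with $a\ge0$ and $u_*=\pm u_{s^*}$. Let $\rho_s=\langle u_s,u_*\rangle$, and define the noise
$$
\zeta=(\hat c-c)-(\hat\Gamma-\Gamma)h^*.
$$

**Proposition 4.** *On $\Omega$, suppose that $z_0,z_1\ge0$ satisfy*
$$
|\zeta'u_*|\le z_0,\qquad|\zeta'(u_s-\rho_su_*)|\le z_0\sqrt{1-|\rho_s|}+z_1(1-|\rho_s|)\quad(s\in\mathcal S).\tag{13}
$$
*Then*
$$
\bar R(\hat h)-\bar R(h^*)\le\frac{(\tau+z_0)^2}{1-4\nu}+\frac{2z_0^2}\nu+\frac4\nu\Big(z_1-\tau-\frac{\nu a}4\Big)_+^2.\tag{14}
$$

**Proposition 5.** *There are nonnegative random variables $z_0,z_1,Q$ such that (13) holds on $\Omega$ and*
$$
\mathbb Ez_0^2\le\frac{C\log^3\ell}T,\qquad\sqrt Tz_1\le(\sigma+C\nu+Cg)\sqrt{2\ell}+Q,\qquad\mathbb EQ^2\le C.
$$

The first term of (14) gives the leading constant. In the last term, $\tau$ offsets $z_1$ when $g$ is small. When $g$ is not small, Lemma 2 shows that $\nu a$ offsets it instead.

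## 6 Conclusions

Under geometric mixing and square loss, one can compete with every stable single-regime recursion at once. The minimax excess risk has order $\log\log\log T/T$. For fitted filters its leading constant is twice the variance of the series. Matching upper bounds for threshold recursions and for other Bregman losses are not established here.

## Appendix A: Proofs of Sections 3, 4 and 5

**Proof of Theorem 1(i).** By Proposition 3 and (12), it suffices to show that
$$
\mathbb E\big(\bar R(\hat h)-\bar R(h^*)\big)_+\le(2\sigma^2\ell+C\ell^{2/3})/T,
$$
because $\nu^{-2}=\ell^{2/3}$ and $\sigma^2\ge1/B$.

We always have $\bar R(\hat h)\le C/\nu^2$, so the complement of $\Omega$ contributes at most $C/(\nu^2T)$. On $\Omega$ we use (14). Note that $(\tau+z_0)^2\le(1+\nu)\tau^2+(1+1/\nu)z_0^2$ and $\mathbb E\hat c_0\le\sigma^2$. Hence the first two terms of (14) have expectation at most
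$$
\frac{(1+C\nu)\,2\sigma^2\ell+C\nu^{-1}\log^3\ell}T .
$$
For the third term, (11) and Proposition 5 give
$$
\sqrt T\Big(z_1-\tau-\frac{\nu a}4\Big)\le C\nu\sqrt\ell+Q+\Big[Cg\sqrt\ell-\frac{\nu a\sqrt T}4\Big].
$$
If $g\le\nu$, the bracket is at most $C\nu\sqrt\ell$. If $g>\nu$, then Lemma 2, (11) and (12) give $2a^2\ge(\nu/C)^{1/\omega}-C/T$. Since $\ell\le\log\log\log T$, the bracket is then negative for $\ell\ge\ell_0$. In both cases the third term contributes at most $C(\nu\ell+1/\nu)/T$. Substituting $\nu=\ell^{-1/3}$ completes the proof. ∎

**Proof of Theorem 1(ii) and (iii).** Call $\sigma^2-\mathbb E_iR(\hat f)$ the *gain* of $\hat f$ under $P_i$. We use $n=T$ for (ii) and $n=T+M$ for (iii).

*The gain of the class.* Let $\beta=\tanh(i\ell)$ and $h=(\delta^2\vartheta/\sigma^2)k_{i\ell}$. Define $\theta_i$ by this $\beta$, $\alpha_1=h_1$ and $\alpha_0=\mu(1-\alpha_1-\beta)$. By (2), its memory is at most $e^{2N\ell}\le(L\wedge\log T)^{1/2}$. By (9), $\alpha_1/(1-\beta)=|h|_1\le T^{-2/5}$. Hence $\theta_i\in\Theta_L^+$, and $\beta^J\to0$ uniformly in $i$.

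For $t>T$, the forecast $f_{\theta_it}$ differs from $\mu+\sum_jh_jX_{t-j}$ by $O(\beta^T)=o(T^{-2})$ in $L_{12}$. Also,
$$
c'h=\frac{\delta^4\vartheta^2}{\sigma^2}(1-\beta^{2J}),\qquad h'\Gamma h\le(\sigma^2+2T^{-2/5})\frac{\delta^4\vartheta^2}{\sigma^4}.
$$
The gain of $\theta_i$ under $P_i$ is therefore at least
$$
(1-o(1))\frac{\delta^4\vartheta^2}{\sigma^2}=(2-o(1))(1-\delta)\Big(\frac{\delta^2}{v\sigma^2}\Big)^2\frac{\sigma^2\ell}n.\tag{15}
$$

Draw $I$ uniformly from $\{1,\dots,N\}$ and then draw the data from $P_I$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for this law, and $\bar\Lambda=N^{-1}\sum_i\Lambda^{(i)}$. We show that the gain of $\hat f$, averaged over $I$, is at most $o(\ell/T)$, uniformly in $\hat f$. Both claims then follow from (15) and (7) on letting $\delta\to0$.

*Arbitrary forecasts.* The inequality $\log(x+x')\le\log(1+x)+x'$ and Proposition 2 give
$$
\bar{\mathbb E}\log\bar\Lambda\le\frac1N\sum_i\mathbb E_i\Big[\log\Big(1+\frac{\Lambda^{(i)}}N\Big)+\frac1N\sum_{i'\ne i}\Lambda^{(i')}\Big]\le C\sqrt\ell .
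$$
Under $\bar{\mathbb P}$, the density of $Y_t$ given the observed past is $(1+\bar x_t\varphi)q$, where $\bar x_t$ is a posterior average of the $x_t$. Its mean is $\mu+\delta\bar x_t$. A Taylor expansion gives
$$
\int(1+x\varphi)\log(1+x\varphi)\,q=\tfrac12vx^2+O(|x|^3).\tag{16}
$$
The chain rule for relative entropy now yields
$$
\sum_{t\le T+M}\bar{\mathbb E}\bar x_t^2\le C\sqrt\ell.\tag{17}
$$
No forecast improves on the conditional mean, whose gain in period $t$ is $\delta^2\bar{\mathbb E}\bar x_t^2$. The average gain is thus at most $C\sqrt\ell/M$.

*Fitted filters.* By Proposition 2(i), the first $2J$ out-of-sample periods contribute at most $CJT^{-9/5}$ to the gain. Fix $t>T+2J$ and write $\hat f_t-\mu=b+\sum_{j<t-T}h_jX_{t-j}$, where $b$ and $h$ depend only on the sample.

Condition on $I$ and the sample. By $J$-dependence, $X_t(\hat f_t-\mu)$ has conditional mean $\delta^2h'\lambda^{(I)}$. The conditional mean of $(\hat f_t-\mu)^2$ is at least $|h|^2$, because given all the signs the out-of-sample observations are independent with variance at least one.

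Let $\pi_i=\Lambda^{(i)}/(N\bar\Lambda)$ be the posterior probability of $i$ given the sample. Averaging over $I$ and maximizing over $h$, the gain in period $t$ is at most
$$
\delta^4\,\bar{\mathbb E}\Big|\sum_i\pi_i\lambda^{(i)}\Big|^2\le C\vartheta^2\,\bar{\mathbb E}\sum_i\pi_i^2=C\vartheta^2\,\bar{\mathbb E}\pi_I .
$$
The inequality holds because, by (9), the Gram matrix of the $\lambda^{(i)}$ has row sums at most $C\vartheta^2$.

Proposition 2(ii) and Markov's inequality give $\bar{\mathbb P}(\Lambda^{(I)}>N^{1-2\delta/3})\to0$. Since $\bar\Lambda$ is the likelihood ratio of the mixture, $\bar{\mathbb P}(\bar\Lambda<N^{-\delta/3})\le N^{-\delta/3}$. Outside these two events, $\pi_I\le N^{-\delta/3}$. Thus $\bar{\mathbb E}\pi_I\to0$, and the gain is at most $o(\ell/T)$. ∎

**Proof of Corollary 1.** Use (6), so that $\mu=1$, and take $n=T+M$. Suppose the conditional mean of $Y_t$ is $1+x$. The conditional gain of the forecast $1+\Delta$ over the constant $1$ is
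$$
D_\psi(1+x,1)-D_\psi(1+x,1+\Delta)=x\big(\psi'(1+\Delta)-\psi'(1)\big)-D_\psi(1,1+\Delta).
$$
For $|x|\le1/2$ the left side is at most $Cx^2$. By (17), every forecast has average gain at most $C\sqrt\ell/M$.

For $\Delta\ge-1/2$ the right side equals $\frac12\psi''(1)(2x\Delta-\Delta^2)+O(|x|\Delta^2+|\Delta|^3)$. Consider the rule $\theta_i$ under $P_i$, for $t>T$. Then $f_{\theta_it}\ge(1-|h|_1)(1-\beta^t)\ge1/2$, and both $|x|$ and $\|\Delta\|_{L_3}$ are at most $CT^{-2/5}$. Its gain is therefore $\frac12\psi''(1)$ times its gain under square loss, up to $O(T^{-6/5})$. Apply (15) and (7), noting that $\sigma^2\to2$ as $\delta\to0$. ∎

**Proof of Corollary 2.** Apply Lemma 3 with $m=\lfloor T^{1/100}\rfloor$. Work on the intersection of $\Omega$, $\{\max_{t\le T}|Y_t|\le\log T\}$ and $\{|\bar Y|\le T^{-2/5}\}$, whose probability tends to one. All estimates below are uniform over memories at most $L$.

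Set $Y_t=0$ for $t\le0$. The rules with $\beta=\tanh s$ are exactly
$$
f_{\theta t}=b(1-\beta^t)+wV_{st},\qquad V_{st}=\sum_{j\ge1}k_{s,j}Y_{t-j},\qquad(b,w)\in\mathbb R^2.
$$
Lags beyond $m$ are negligible, since $\beta^m\le e^{-m/L}$ is smaller than any power of $T$. For $0\le j,j'\le m$,
$$
\frac1T\sum_{t=1}^TY_{t-j}Y_{t-j'}=\hat c_{|j-j'|}+O(T^{-4/5}),\qquad\frac1T\sum_{t=1}^T(1-\beta^t)Y_{t-j}=O(T^{-2/5}).
$$
Since $|k_s|_1\le L$ and $k_s'\hat\Gamma k_s=1+o(1)$, it follows that
$$
\frac1T\sum_{t=1}^Tf_{\theta t}^2=(1+o(1))(b^2+w^2),\qquad\frac1T\sum_{t=1}^TY_tV_{st}=\hat c'k_s+o(T^{-1/2}).
$$

The optimal risk is $1$. Keeping only the periods $t>T+m$ gives $R(\theta)-1\ge(1-o(1))(b^2+w^2)$. The class is closed under rescaling of $(b,w)$, so $R_T(0)-R_T(\hat\theta)=T^{-1}\sum_tf_{\hat\theta t}^2$. Comparing $\hat\theta$ with the best rule that has $b=0$, we obtain
$$
\sqrt{T(R(\hat\theta)-1)}\ge(1-o(1))\max_s\sqrt T\,|\hat c'k_s|-o(1).
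$$
By Lemma 3, replacing $\sqrt T\hat c$ by $(Z_j)_{j\ge1}$ changes the maximum by $O_P(1)$.

Restrict $s$ to the multiples of $\log\log L$ in $[0,\frac12\log L]$. By (2), this leaves $(\log L)^{1-o(1)}$ Gaussian variables with variances $1-o(1)$ and correlations $o(1)$. By Slepian's comparison with an equicorrelated vector, their maximum is at least $(1-o_P(1))\sqrt{2\log\log L}$. ∎

**Proof of Proposition 1.** Put $b_0=0$ and $b_j=(J+1)2^{j+1}\lambda_j\in[0,1)$. Consider a chain with a clock $K_t\in\{0,\dots,J\}$, a stored sign $F_t$ and an emitted sign $S_t$. In each period an independent fair coin decides whether the chain is reset.

- At a reset, draw $K_t$ and $S_t$ independently and uniformly. Set $F_t=S_t$ with probability $(1+b_{K_t})/2$, and $F_t=-S_t$ otherwise.
- Without a reset, set $K_t=(K_{t-1}-1)_+$ and $F_t=F_{t-1}$. Set $S_t=F_{t-1}$ if $K_{t-1}=1$, and draw a fresh uniform sign otherwise.

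The reset distribution has full support, so all transition probabilities are positive. Label the states so that state $1$ has $S=-1$, and apply Lemma 1. If $H_t=A^{\iota(H_{t-1})}\epsilon_{Ht}$, then $\iota(H_t)$ is a copy of the chain, and we take its stationary version. Choose $\epsilon_{Ht}$ Gaussian for (5) and exponential for (6). The sufficient conditions listed after (1) then hold.

The resets give $\beta_{\rm mix}(l)\le2^{-l}$. Since $\|z_t^2\|_{L_{12}}<9.1$, we have $\|Y_t\|_{L_{12}}\le12$ in both cases. Given the signs, the observations are independent with variance at least one, which gives the spectral bound.

Call $[t,t+j]$ a *link* if there is a reset at $t$ with $K_t=j\ge1$ and no reset in $(t,t+j]$. Distinct links are disjoint. Condition on the resets and the clock values. The signs are then independent and uniform, except that the endpoints of each link satisfy $\mathbb ES_tS_{t+j}=b_j$. The conditional likelihood ratio is therefore the product of $1+b_j\varphi_t\varphi_{t+j}$ over the links contained in $[1,n]$.

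A given family of disjoint intervals consists of links with probability $\prod2^{-j-1}/(J+1)$. Expanding the product and averaging gives (8).

Integrating out a coordinate in (8) deletes the terms that have an endpoint there. This shows that the marginal density is $q$ and that $(Y_t,Y_{t+j})$ has likelihood ratio $1+\lambda_j\varphi_t\varphi_{t+j}$. Hence $c_j=\delta^2\lambda_j$. After $J$ consecutive coordinates are integrated out, no remaining interval crosses the gap and the sum factorizes. This proves $J$-dependence. ∎

**Proof of Proposition 2.** We drop the index $i$ in (i) and (ii).

(i) Splitting (8) according to the interval, if any, that ends at $t$ gives
$$
\frac{\Lambda_t}{\Lambda_{t-1}}=1+x_t\varphi_t,\qquad x_t=\sum_{j=1}^{J\wedge(t-1)}\lambda_j\varphi_{t-j}\frac{\Lambda_{t-j-1}}{\Lambda_{t-1}},\qquad\Lambda_0=1.
$$
Suppose $|x_u|\le2|\lambda|_1$ for all $u<t$. Then each ratio in the sum is $1+O(JT^{-2/5})$, and in particular is at most $2$. The claim follows by induction. The same argument shows that $\tilde x_t=\sum_{j<t}\lambda_j\varphi_{t-j}$ satisfies $|x_t-\tilde x_t|\le CJT^{-4/5}$.

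(ii) Subtract from each $\log(1+x_t\varphi_t)$ its conditional mean. By (16),
$$
\log\Lambda_n=\mathcal M_n+\frac v2\sum_{t\le n}\tilde x_t^2+O(JT^{-1/5}),
$$
where $\mathcal M_n$ is a martingale with $\mathbb E\mathcal M_n^2\le C\sum_t\mathbb Ex_t^2$.

Since $\mathbb E\varphi_t\varphi_{t+j}=v^2\lambda_j$, we have $\mathbb E\tilde x_t^2\le v\vartheta^2+T^{-6/5}$. Thus $\mathbb E\mathcal M_n^2\le C\ell$, and the middle term has mean at most $(1-\delta)\log N+o(1)$. The sequence $\tilde x_t$ is $2J$-dependent and bounded by $T^{-2/5}$, so the middle term has variance $O(JT^{-3/5})$. The claim follows.

(iii) A family of disjoint intervals is determined by its set of endpoints. Distinct terms of (8) are therefore orthogonal under $P_0$, and
$$
\mathbb E_i\Lambda^{(i')}=\sum_{\mathcal I}\prod_{[t,t+j]\in\mathcal I}v^2\lambda_j^{(i)}\lambda_j^{(i')}\le\exp\big(nv^2\lambda^{(i)\prime}\lambda^{(i')}\big)\le\exp(4\ell e^{-\ell})\le2.\qquad∎
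$$

**Proof of Proposition 3.** For $i,j\ge1$ let $\eta_i=\mathbb E_TX_{T+i}$ and $r_{ij}=\mathbb E_TX_{T+i}X_{T+j}-c_{i-j}$. Ibragimov's inequality gives $\|\eta_i\|_{L_2}\le Ce^{-i/C}$, and $\|r_{ij}\|_{L_1}\le Ce^{-i/C}$ for $i\le j$. Conditioning first on the observations up to $T+i$ also gives $\|r_{ij}\|_{L_1}\le Ce^{-(j-i)/C}$. Hence $U_0=\sum_{i,j}(|r_{ij}|+|\eta_i\eta_j|)$ has $\mathbb EU_0\le C$.

Let $h$ be any sequence that depends only on the sample. Put $a_0=1$, $a_j=-h_j$, and
$$
V_n=\sum_{i=1}^na_{n-i}X_{T+i},\qquad A_h=\sum_{j<M}a_j^2,\qquad\bar r=\frac1M\sum_{n=0}^{M-1}\bar R(h^{[n]}).
$$
By Cauchy–Schwarz, $\sum_{n=i\vee j}^M|a_{n-i}a_{n-j}|\le A_h$. Expanding the squares therefore gives
$$
\sum_{n=1}^M\Big(\big|\mathbb E_TV_n^2-\bar R(h^{[n-1]})\big|+(\mathbb E_TV_n)^2\Big)\le U_0A_h.\tag{18}
$$

*The first inequality.* Take $h_j=\alpha_1\beta^{j-1}$ with $\beta=\tanh s$. The forecast error at time $T+n$ differs from $V_n$ by a function of the sample. Its conditional second moment is thus at least the conditional variance of $V_n$. By (18), $R(\theta)\ge\bar r-U_0A_h/M$.

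The sequence $a_j^2$ is nonincreasing for $j\ge1$. By (10) and Chebyshev's sum inequality,
$$
B\bar r\ge\sum_{j<M}(1-j/M)a_j^2\ge A_h/2 .
$$
Therefore $R(\theta)\ge\bar r\,(1-2BU_0/M)_+$.

Next, $\bar R(h^{[n]})\ge\sigma^2-G_n$, where $G_0=0$ and $G_n$ is defined like $G(s)$ with $k_s^{[n]}$ in place of $k_s$. We claim that $\sum_n(G_n-G^*)_+\le C$. If $G^*=0$, then $g=0$ and the claim is trivial. Otherwise we split the sum.

For $1\le n\le1/(1-\beta)$ we have $\beta^{n-1}\ge1/e$, so $G_n\le x/n$ with $x=Be^2g^2$. These terms contribute at most $x(1+\log_+(x/G^*))$, which is bounded by Lemma 2.

For $n>1/(1-\beta)$ we have $|k_s-k_s^{[n]}|=\beta^n\le1/e$. Moreover $(c'k_s)^2\le C(1-\beta)$ and $|c'(k_s-k_s^{[n]})|\le Ce^{-n/C}$. By (10),
$$
G_n\le G(s)+C(1-\beta)\beta^n+Ce^{-n/C},
$$
so these terms also have a bounded sum.

Thus $\bar r\ge\sigma^2-G^*-C/M$, and $R(\theta)\ge\sigma^2-G^*-C(1+U_0)/M$ for every $\theta\in\Theta_L$.

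*The second inequality.* Take $h=\hat h$, so that $\sum_j|a_j|\le2/\nu$. The forecast error at time $T+n$ is $V_n-\bar X\sum_{j<n}a_j$, where $\bar X=\bar Y-\mu$. By (18),
$$
R(\hat f)\le\bar r+4\nu^{-2}(U_0/M+2\bar X^2).
$$
Also, $\bar R(h^{[n]})-\bar R(h)\le2\sum_{i\le n<j}|a_ia_jc_{j-i}|$. Summing over $n$ and using $\sum_ll|c_l|\le C$ gives $\bar r\le\bar R(\hat h)+C/(\nu^2M)$. Both inequalities hold with $U=C(1+U_0+T\bar X^2)$. ∎

**Proof of Proposition 4.** Put $D=\hat h-h^*$ and $W=|\hat w|_1$. By (12), the weight vector that represents $h^*$ by a single filter is feasible. Its objective value is $\hat R(h^*)+2\tau a$. Since $\Phi(w)-(1-\nu)\|h_w\|^2$ is convex, this value is at least $\Phi(\hat w)+(1-\nu)\|D\|^2$.

Expanding the two quadratic risks gives
$$
\bar R(\hat h)-\bar R(h^*)=\hat R(\hat h)-\hat R(h^*)+2\zeta'D+D'\Gamma D-\|D\|^2 .
$$
With (11), we obtain
$$
\bar R(\hat h)-\bar R(h^*)\le2\zeta'D-2\tau(W-a)-\nu(W^2-\|\hat h\|^2)-(1-2\nu)\|D\|^2.\tag{19}
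$$

Let $b=|\langle\hat h,u_*\rangle|$ and $\Delta=W-b$. Then
$$
\Delta\ge\sum_s|\hat w_s|(1-|\rho_s|)\ge0,\qquad b\ge a-\|D\|,\qquad\|\hat h\|^2\le b^2+\|D\|^2 .
$$
We have $D=\langle D,u_*\rangle u_*+\sum_s\hat w_s(u_s-\rho_su_*)$. By (13) and Cauchy–Schwarz,
$$
\zeta'D\le z_0\|D\|+z_0\sqrt{W\Delta}+z_1\Delta .
$$
Since $W^2-b^2\ge W\Delta$, the right side of (19) is at most
$$
2(\tau+z_0)\|D\|-(1-3\nu)\|D\|^2+2z_0\sqrt{W\Delta}+2(z_1-\tau)\Delta-\nu W\Delta .
$$
Now use $2z_0\sqrt{W\Delta}\le2z_0^2/\nu+\nu W\Delta/2$ and
$$
W\Delta\ge\Delta^2+a\Delta-\Delta\|D\|\ge\tfrac12\Delta^2+a\Delta-\tfrac12\|D\|^2 .
$$
The bound becomes
$$
2(\tau+z_0)\|D\|-(1-4\nu)\|D\|^2+\frac{2z_0^2}\nu+2\Big(z_1-\tau-\frac{\nu a}4\Big)\Delta-\frac\nu4\Delta^2 .
$$
Maximizing over $\|D\|\ge0$ and $\Delta\ge0$ gives (14). ∎

**Proof of Proposition 5.** Write $\zeta=(A_0-A_1)\varepsilon$, where $(A_0\varepsilon)_j=\varepsilon_j$ and $(A_1\varepsilon)_j=\sum_ih_i^*\varepsilon_{|j-i|}$ for $j\ge1$. The operator $A_1$ has norm at most $2|h^*|_1\le Cg$ for both $|\cdot|_1$ and $|\cdot|$. By Lemma 3, $\mathbb E(x'\zeta)^2\le C|x|^2/T$ for every deterministic $x$.

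Put $d=\log\ell$ and $\mathcal N=[0,d]\cup[(s^*-d)_+,s^*+d]$, and define
$$
\Xi_0=\sup_{s\in\mathcal N}\big(|k_s'\zeta|+|\dot k_s'\zeta|\big),\qquad\Xi_1=\max_{s\in\mathcal S,\ s\ge d}\frac{|k_s'\zeta|}{(k_s'\Gamma k_s)^{1/2}}.
$$
We take $z_0=Cd\,\Xi_0$ and $z_1=(1+3\nu)\Xi_1$.

*Verification of (13).* On $\Omega$ the norms $\|\cdot\|$ and $|\cdot|$ are equivalent, so $|\zeta'u_*|\le C\Xi_0$.

Suppose $|s-s^*|\le d$, and let $x=k_s-k_{s^*}$. Then $u_s-\rho_su_*=(x-\langle x,u_*\rangle u_*)/\|k_s\|$, so $|\zeta'(u_s-\rho_su_*)|\le C\Xi_0|s-s^*|$. By (2), the Euclidean distance from $k_s$ to the line through $k_{s^*}$ is $\tanh|s-s^*|$. Hence
$$
\sqrt{2(1-|\rho_s|)}\ge\sqrt{1-\rho_s^2}\ge\frac{\tanh|s-s^*|}C\ge\frac{|s-s^*|}{Cd},
$$
and (13) holds.

Suppose $|s-s^*|>d$. Deleting the first $j$ coordinates of $k_s$ multiplies it by $\tanh^js\le1$. Thus $|\langle k_s,k_{s^*}\rangle|\le2\sum_{j\ge0}|\hat c_j|\operatorname{sech}(s-s^*)$, and $|\rho_s|\le C/\ell\le\nu$. Since $|\zeta'(u_s-\rho_su_*)|\le C\Xi_0+(1+\nu)\Xi_1$, condition (13) holds again.

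*The bound on $z_0$.* On a unit interval, a smooth function satisfies
$$
\sup F^2\le2\int(F^2+\dot F^2).\tag{20}
$$
The sequences $k_s,\dot k_s,\ddot k_s$ have bounded norms, so $\mathbb E\Xi_0^2\le Cd/T$.

*The bound on $z_1$.* Let $\chi(s)=k_s'(A_0-A_1)Z/(k_s'\Gamma k_s)^{1/2}$. Then
$$
\sqrt T\,\Xi_1\le\max_{s\in\mathcal S,\ s\ge d}|\chi(s)|+C|\sqrt T\varepsilon-Z| .
$$
For $s\ge\log m$, (2) gives $|\chi(s)|\le C|Z|_1/m$, which has a bounded second moment. The remaining points lie in $[d,\log(m\wedge L)]$, which is covered by at most $4e^\ell$ unit intervals in $[d,\infty)$. On each of them, (20) gives $\mathbb E\sup|\chi|\le C$.

For $s\ge d$ we have $|k_s|_\infty\le2/\ell$ and $|k_s'\Gamma k_s-\sigma^2|\le2g$. By Lemma 3, the standard deviation of $\chi(s)$ is therefore at most $\bar\sigma=\sigma+C(g+\nu)$. The Borell–TIS inequality and a union bound show that, for $x\ge0$, the supremum over these intervals exceeds $C+\bar\sigma(\sqrt{2\ell}+x)$ with probability at most
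$$
4e^\ell e^{-(\sqrt{2\ell}+x)^2/2}\le4e^{-x^2/2}.
$$
Collecting the terms with bounded second moments into $Q$ proves the claim. ∎

## Appendix B: Embedding, Autocovariances, Gaussian Approximation

We use the following standard results.

- *Davydov's and Ibragimov's inequalities* (Davidson, 1994, Ch. 14). Let $\xi$ be measurable with respect to observations at least $l$ periods after a $\sigma$-field $\mathcal F$, and let $\xi'$ be $\mathcal F$-measurable. For $1/r+1/r'<1$, $|\operatorname{Cov}(\xi,\xi')|\le C\beta_{\rm mix}(l)^{1-1/r-1/r'}\|\xi\|_{L_r}\|\xi'\|_{L_{r'}}$. For $1\le p<r$, $\|\mathbb E(\xi|\mathcal F)-\mathbb E\xi\|_{L_p}\le6\beta_{\rm mix}(l)^{1/p-1/r}\|\xi\|_{L_r}$.
- *Moments of sums* (Rio, 2017, Ch. 2). For a centered, stationary, geometrically mixing sequence and an even integer $r<r'$, $\|\sum_{t=1}^n\xi_t\|_{L_r}\le C\sqrt n\|\xi_0\|_{L_{r'}}$. The constant depends only on $r,r'$ and the mixing bound.
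- *Berbee's coupling* (Rio, 2017, Ch. 5). Any $n$ blocks of observations separated by at least $l$ periods coincide with independent blocks having the same marginal laws, except with probability at most $n\beta_{\rm mix}(l)$.
- *Yurinskii's coupling* (Pollard, 2002, Ch. 10). Let $\xi_i\in\mathbb R^k$ be independent and centered, and put $b=k\sum_i\mathbb E|\xi_i|^3$. There is a centered Gaussian $Z$ with the covariance of $\sum_i\xi_i$ such that $\mathbb P(|\sum_i\xi_i-Z|>3)\le Cb(1+|\log b|)$.
- *The Borell–TIS inequality* (Adler and Taylor, 2007, Ch. 2). A bounded centered Gaussian process with variances at most $\bar\sigma^2$ satisfies $\mathbb P(\sup|\chi|>\mathbb E\sup|\chi|+\bar\sigma x)\le e^{-x^2/2}$ for $x\ge0$.

**Proof of Lemma 1.** Let $\mu_i$ be the law of $A^i\epsilon$. Partition the line into
$$
E_0=\{|h|<A^{1/2}\},\qquad E_k=\{A^{k-1/2}\le|h|<A^{k+1/2}\}\ \ (1\le k<d),\qquad E_d=\{|h|\ge A^{d-1/2}\}.
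$$
Let $Q=(\mu_i(E_k))_{1\le i,k\le d}$. Let $\tilde\Pi$ be $\Pi$ with $\mu_i(E_0)$ subtracted from each entry $(i,1)$. As $A\to\infty$, $Q$ tends to the identity and $\tilde\Pi$ tends to $\Pi$. The two matrices have the same row sums. For large $A$, the matrix $V=Q^{-1}\tilde\Pi$ is therefore stochastic with positive entries.

By Lyapunov's convexity theorem, a Borel set can be divided in prescribed proportions simultaneously for finitely many nonatomic measures (Dvoretzky, Wald and Wolfowitz, 1951). Split each $E_k$, $k\ge1$, into Borel sets $E_{kj}$ with $\mu_i(E_{kj})=V_{kj}\mu_i(E_k)$ for all $i$. Put $\iota=j$ on $E_{kj}$ and $\iota=1$ on $E_0$. Then $\mu_i(\iota=j)=\Pi_{ij}$. ∎

**Proof of Lemma 2.** There is $r>1$, depending only on $B$, such that $F(z)=\sum_{j\ge1}c_jz^{j-1}$ is analytic and bounded by $C$ on $|z|\le r^2$. Since $c'k_s=F(\tanh s)\operatorname{sech}s$ and $L\ge2$, we have $|F|\le C\sqrt{G^*}$ on $[0,1/2]$.

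Apply the two-constants theorem (Ransford, 1995, Ch. 4) in the disc slit along $[0,1/2]$. It gives
$$
|F(z)|\le(C\sqrt{G^*})^{\varpi(z)}C^{1-\varpi(z)},
$$
where $\varpi(z)$ is the harmonic measure of the slit. On $|z|=r$ this measure is at least some $2\omega>0$. As $G^*\le C$, we get $|F|\le C(G^*)^\omega$ on that circle. Cauchy's estimate yields $|c_j|\le C(G^*)^\omega r^{1-j}$, and we sum over $j$. ∎

**Proof of Lemma 3.** Let $\xi_t=(X_tX_{t-j}-c_j)_{0\le j\le m}$, extended by zeros. Its coordinates are bounded in $L_6$. Along each residue class modulo $m+1$, its mixing coefficients are at most those of $Y$. The moment inequality, applied to each class and each coordinate, gives
$$
\Big\|\,\Big|\sum_{t=1}^n\xi_t\Big|_1\Big\|_{L_4}\le Cm^2\sqrt n.\tag{21}
$$
It also gives $\|\sum_{t=1}^nX_t\|_{L_8}\le C\sqrt n$. Accounting for the sample mean, the edge terms and the lags beyond $m$, we obtain
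$$
\Big\|\,\Big|\varepsilon-\frac1T\sum_{t=1}^T\xi_t\Big|_1\Big\|_{L_4}\le\frac{Cm^2}T.\tag{22}
$$
Markov's inequality now gives $\mathbb P(\Omega^c)\le Cm^8T^{-3/2}\le C/T$.

Divide the sample into $n=\lfloor T/(p+2m)\rfloor$ blocks of length $p=\lceil T^{2/3}\rceil$, separated by gaps of length $2m$. Let $S$ be $T^{-1/2}$ times the sum of $\xi_t$ over the blocks. Applying (21) to the gaps and to the final remainder, and using (22), we get $\mathbb E|\sqrt T\varepsilon-S|^2\le C$.

The block sums depend on observations at least $m$ periods apart. Berbee's coupling makes them independent except with probability $C/T$. By (21), Yurinskii's coupling then applies with $b\le Cm^7T^{-1/6}$. We obtain a Gaussian $Z$ with $\mathbb P(|S-Z|>3)\le Cm^7T^{-1/6}\log T$.

Both $|S|$ and $|Z|$ have $L_4$ norm at most $Cm^2$. By Cauchy–Schwarz and $m\le T^{1/100}$,
$$
\mathbb E|S-Z|^2\le9+Cm^4\big(m^7T^{-1/6}\log T\big)^{1/2}\le C .
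$$

The covariance of $Z$ is $n/T$ times that of one block sum. Hence
$$
|\operatorname{Cov}(Z_j,Z_k)|\le\sum_{l\in\mathbb Z}\Big(|c_lc_{l+j-k}|+|c_{l-k}c_{l+j}|+|\operatorname{cum}(X_0,X_{-j},X_l,X_{l-k})|\Big).
$$
The first term defines a symmetric matrix with row sums at most $(\sigma^2+2g)^2$. The second has a bounded sum over all $j,k\ge0$. So does the third, because Davydov's inequality across the largest gap between the four dates bounds the cumulant by $Ce^{-\max(j,k,|l|)/C}$. This proves the variance bound.

For standard Gaussian white noise, the variables $X_tX_{t-j}$ with $j\ge1$ are orthonormal. Thus $Z_1,\dots,Z_m$ are independent with variance $np/T\to1$. ∎

## References

Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.

Alquier, P. and Wintenberger, O. (2012). Fast rates in learning with dependent observations. arXiv:1202.4283.

Anava, O., Hazan, E., Mannor, S. and Shamir, O. (2013). Online learning for time series prediction. *COLT*.

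Andrews, D. and Ploberger, W. (1996). Testing for serial correlation against an ARMA(1,1) process. *JASA* 91.

Brownlees, C. and Llorens-Terrazas, J. (2021). Empirical risk minimization for time series: Nonparametric performance bounds for prediction. arXiv:2108.05184.

Candès, E. and Fernandez-Granda, C. (2013). Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19.

Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization. *Ann. Statist.* 27.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* 40.

Davidson, J. (1994). *Stochastic Limit Theory*. Oxford University Press.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1.

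Falahatgar, M., Orlitsky, A., Pichapati, V. and Suresh, A. (2016). Learning Markov distributions: Does estimation trump compression? *ISIT*.

Han, Y., Jana, S. and Wu, Y. (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

Hannan, E. (1982). Testing for autocorrelation and Akaike's criterion. *J. Appl. Probab.* 19A.

Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Lecué, G. and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. *Ann. Statist.* 42.

McDonald, D., Shalizi, C. and Schervish, M. (2017). Nonparametric risk bounds for time-series forecasting. *JMLR* 18.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

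Stamouli, C., Ziemann, I. and Pappas, G. (2024). Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *JRSS B* 58.

Veres, S. (1987). Asymptotic distributions of likelihood ratios for overparametrized ARMA processes. *J. Time Ser. Anal.* 8.

Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. *Statist. Sinica* 19.
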